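# The Complexity of Exceptional Families for Affine Variational Inequalities over Polyhedral Convex Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A variational inequality without an exceptional family has a solution. We determine how hard this criterion is to test for affine mappings with rational data on polyhedra containing the origin. Deciding whether there is an exceptional family in the sense of Smith and Zhao, with a member on every sphere about the origin, is $\Pi_2^p$-complete. The question is NP-complete if the family need only be unbounded, and PSPACE-complete if the family and its multipliers must lie in a connected set of exceptional pairs. The three questions are polynomially decidable for monotone mappings. They are already complete for linear complementarity problems whose matrix differs in one entry from a positive definite, strictly diagonally dominant matrix. They are also complete for strictly diagonally dominant matrices over an orthant rotated in one coordinate plane.

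## 1. INTRODUCTION

Many existence theorems for complementarity problems and variational inequalities have the form of an alternative. Either the problem has a solution, or there are points, escaping to infinity, that solve it after a positive multiple of the identity is added to the mapping. Smith [1] proved such an alternative for complementarity problems, and Zhao [2] extended it to polyhedral sets. Related versions are due to Isac, Bulavski and Kalashnikov [3] and to Zhao, Han and Qi [4]. Zhao showed that most of the classical existence conditions exclude an exceptional family, and he drew attention to the problem of deciding when there is none.

The definitions in these works differ in a detail that appears harmless. In [1] and [2] the family has a member of every positive norm, while in [3] and [4] it is only unbounded. The continuation argument of Eaves [5] suggests a third version, in which the family lies in a connected set. An unsolvable problem has all three, so the distinction does not affect the alternative itself.

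In this paper we ask how hard it is to decide whether an exceptional family exists, for affine problems with rational data on polyhedra containing the origin. The answer depends on this detail. The unbounded version is NP-complete, the version of Smith and Zhao is $\Pi_2^p$-complete, and the connected version is PSPACE-complete (Theorem 3.1). Solvability itself is in NP. Hence, unless NP = coNP, the sufficient condition of [2] is strictly harder to test than the solvability that it guarantees.

The difficulty begins immediately outside the classes treated in [2]. For a monotone affine mapping, linear programming answers all three questions. For a strictly diagonally dominant matrix with positive diagonal over the orthant, there is no exceptional family [2, Corollary 3.6]. We show that changing one entry of a matrix having both properties gives the full complexity. Zhao also conjectured that his Proposition 3.3, on uniform P-functions and uniform diagonal dominance functions, does not need a diagonal constraint matrix. We show that one nondiagonal $2\times2$ block makes the question $\Pi_2^p$-complete for these functions (Theorem 3.2).

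To our knowledge, the complexity of exceptional families has not been determined before. The closest results are the NP-completeness of the linear complementarity problem (Chung [6]), the coNP-completeness of several matrix classes that ensure solvability (Coxson [7], Tseng [8]), and the PSPACE-completeness of finding the end of a homotopy path (Goldberg, Papadimitriou and Savani [9]).

Our reductions use three known devices. The extraction of binary digits by piecewise linear gates is standard in the theory of equilibria; see Chen, Deng and Teng [10]. The encoding of such gates by a triangular complementarity system with feedback is used by Mehta [11]. The series-parallel layout of a formula in a grid appears in Allender et al. [12]. The new step is to use the multiplier of the exceptional family as a second input to the circuit, which lets a single feedback entry draw a two-dimensional picture. For the upper bounds we reduce the set of exceptional radii to semialgebraic problems in three variables.

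## 2. EXCEPTIONAL FAMILIES OF AFFINE PROBLEMS

Let $S=\{x\in R^n: Ax\le b\}$, where $A$ is an $m\times n$ matrix and $b\ge0$, and let $F(x)=Mx+q$. The problem VI$(S,F)$ asks for $x^*\in S$ such that

$$(x-x^*)^TF(x^*)\ge0\quad\text{for all }x\in S.\tag{2.1}$$

The assumption $b\ge 0$ says that $0\in S$, which is necessary if $S$ is to contain points of every positive norm. All data are rational, $N$ is their total binary length, and $\|\cdot\|$ is the Euclidean norm. The case $A=-I$, $b=0$ is the linear complementarity problem LCP$(M,q)$.

Let $T$ be the set of triples $(x,\lambda,\mu)$ with $x\in S$, $x\neq0$, $\lambda\in R^m_+$, $\mu>0$ and

$$F(x)=-\mu x-\tfrac12A^T\lambda,\qquad \lambda^T(b-Ax)=0.\tag{2.2}$$

Let $Z$ be the projection of $T$ to the variables $(x,\mu)$. We call its elements *exceptional pairs*. Equivalently, $(x,\mu)\in Z$ if and only if $\mu>0$ and $x$ is a nonzero solution of VI$(S,F+\mu I)$.

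**DEFINITION 2.1.** *The problem has property*

- (U) *if $\|x\|$ is unbounded on $Z$;*
- (E) *if $\|x\|$ takes every positive value on $Z$;*
- (C) *if $\|x\|$ takes every positive value on some connected subset of $Z$.*

Property (E) is exactly the existence of an exceptional family in the sense of [2, Definition 2.1]. For the orthant, (U) is the notion of [3].

Recall that a language is in $\Pi_2^p$ if membership has the form "for every $y$ there is $z$ such that a polynomial-time test succeeds," where $y$ and $z$ are strings of polynomial length. Completeness refers to polynomial-time many-one reductions. We use the following known results.

**(R1)** Projections of semialgebraic sets are semialgebraic. A semialgebraic set has finitely many connected components, and they are path connected [13].

**(R2)** (Browder [14].) Let $X\subset R^n$ be nonempty, compact and convex, and let $H:X\times[t_0,t_1]\to X$ be continuous. Then $\{(x,t):H(x,t)=x\}$ has a connected subset meeting both $X\times\{t_0\}$ and $X\times\{t_1\}$.

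**(R3)** (Collins [15]; see also [13].) Let $D\subset R^3$ be given by a Boolean combination of inequalities between densely encoded integer polynomials. In polynomial time one can partition $D$ into connected cells and compute their projections to the first axis. Each projection is a point or an open interval, and its finite endpoints are given as roots of nonzero integer polynomials.

**(R4)** (Canny [16, 17].) Let a set be given by a Boolean combination of quadratic inequalities with integer coefficients, in any number of variables. Whether two given rational points lie in the same component of it is decidable in polynomial space.

By (R1), $Z$ has finitely many components. Thus (C) is equivalent to the following statement:

$$\text{for each }\eta>0,\text{ some connected subset of }Z\text{ has points with }\|x\|\le\eta\text{ and with }\|x\|\ge1/\eta.\tag{2.3}$$

The first proposition collects the basic relations. It is essentially Theorem 2.1 and Corollary 3.4 of [2], combined with the continuation argument of [5].

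**PROPOSITION 2.1.** *We have*

$$\text{VI}(S,F)\text{ has no solution}\ \Rightarrow\ (\mathrm C)\ \Rightarrow\ (\mathrm E)\ \Rightarrow\ (\mathrm U).$$

*If $M+M^T$ is positive semidefinite, the four statements are equivalent and can be decided in polynomial time.*

**PROOF.** The last two implications are clear. Suppose that there is no solution. Fix $k\ge2$, put $X=\{x\in S:\|x\|\le k\}$, and let $P_X$ be the projection onto $X$. Consider

$$H(x,\mu)=P_X(-F(x)/\mu),\qquad \delta\le\mu\le1/\delta .$$

A fixed point with $\|x\|<k$ solves VI$(S,F+\mu I)$. It is nonzero, since $0$ does not solve (2.1), and so it gives an exceptional pair.

For small $\delta$, every fixed point at $\mu=1/\delta$ has norm below $1/k$. Also, every fixed point at $\mu=\delta$ has norm above $k/2$, for otherwise a limit as $\delta\to0$ would solve (2.1). By (R1) and (R2), a path of fixed points joins these two levels. Stopping it when the norm first reaches $k/2$ gives a path in $Z$. This proves (2.3).

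Now let $M+M^T$ be positive semidefinite. If $x^*$ solves (2.1) and $(x,\mu)\in Z$, then

$$\mu x^T(x^*-x)\ge(x-x^*)^TF(x)\ge(x-x^*)^TF(x^*)\ge0.$$

Hence $\|x\|\le\|x^*\|$, and (U) fails. Finally, on writing $x$ as a difference of nonnegative vectors, the Kuhn-Tucker system of (2.1) becomes a positive semidefinite LCP. Such a problem is solvable if and only if it is feasible [18, Theorem 3.1.2], and this is a linear programming question. ∎

We turn to upper bounds for arbitrary $M$.

**LEMMA 2.1.** *The projection $\pi:T\to Z$ maps each component of $T$ onto a component of $Z$.*

**PROOF.** Let $J$ index a linearly independent set of rows of $A$. Let $Z_J$ consist of the pairs in $Z$ for which $A_Jx=b_J$ and (2.2) holds with some $\lambda\ge0$ supported in $J$. The set $Z_J$ is closed in $Z$, and on it this $\lambda$ is a continuous function of $(x,\mu)$. By Carathéodory's theorem, the sets $Z_J$ cover $Z$.

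Let $V$ be a component of $T$. By (R1), both $V$ and $T\setminus V$ are closed in $T$. The fibers of $\pi$ are convex, so $\pi(V)$ and $\pi(T\setminus V)$ are disjoint. Each of these images meets every $Z_J$ in a closed set, by continuity of the multiplier. Therefore the connected set $\pi(V)$ is open and closed in $Z$. ∎

A *chart* is a pair $c=(v,d)$ of vectors of length $n+m$ whose entries are quotients of integer polynomials in $\mu$. It defines the points

$$w_c(\mu,s)=(v(\mu)+s\,d(\mu),\ \mu)\in R^{n+m+1}$$

wherever the denominators are nonzero.

**LEMMA 2.2.** *There is a polynomial $p_1$ with the following property. For every $(x^0,\lambda^0,\mu_0)\in T$ there are a chart $c$ of binary length at most $p_1(N)$ and a number $s$ such that $w_c(\mu_0,s)$ lies in the same component of $T$ as the given triple and has an $x$-part of norm $\|x^0\|$.*

**PROOF.** Let $J$ be the set of constraints active at $x^0$, and let $O$ be a closed orthant containing $x^0$. Consider the linear system in $w=(x,\lambda)$ given by

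$$x\in O,\quad Ax\le b,\quad A_Jx=b_J,\quad \lambda\ge0,\quad\lambda_i=0\ \ (i\notin J),\quad F(x)=-\mu x-\tfrac12A^T\lambda.$$

Write it as $B(\mu)w\le f$, where $f$ is integral and the entries of $B(\mu)$ are integer polynomials of degree at most one. Let $P$ be its solution set at $\mu=\mu_0$. This is a nonempty polyhedron without lines. Because $x\in O$, its points with $x\ne0$ form a convex set. Together with $\mu_0$, they therefore lie in one component of $T$.

By Cramer's rule, the vertices of $P$ and suitable generators of its extreme rays are values at $\mu_0$ of quotients of minors of $(B(\mu),f)$. As polynomials in $\mu$, these minors have degrees and coefficient lengths polynomial in $N$.

Some minimizer of $\|x\|^2$ over $P$ has a similar description. Indeed, let $J'$ be the set of rows active at any minimizer. The system

$$B(\mu_0)w\le f,\quad B_{J'}(\mu_0)w=f_{J'},\quad \nu\ge0,\quad (2x,0)+B_{J'}(\mu_0)^T\nu=0$$

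defines a nonempty polyhedron without lines in the variables $(w,\nu)$. Each of its points gives a minimizer. Apply Cramer's rule at one of its vertices, and let $v(\mu)$ be the $w$-part of the resulting vector of rational functions.

If $P$ has an extreme ray with nonzero $x$-part, let $d(\mu)$ represent its generator. Otherwise $\|x\|$ attains its maximum over $P$ at a vertex, represented by some $v'(\mu)$, and we take $d=v'-v$. In both cases the intermediate value theorem gives $s$ such that $v(\mu_0)+s\,d(\mu_0)$ lies in $P$ and has an $x$-part of norm $\|x^0\|$. ∎

From now on, charts have length at most $p_1(N)$. For each chart put

$$D_c=\{(t,\mu,s):\ w_c(\mu,s)\in T,\ \ t=\|x\|^2\},\tag{2.4}$$

where $x$ is the $x$-part of $w_c(\mu,s)$. After denominators are cleared, this subset of $R^3$ has a description of polynomial length.

By (R3), there is a polynomial $p_2$ such that all finite endpoints of the projected cells of all the sets $D_c$ are roots of nonzero integer polynomials of length at most $p_2(N)$. Call the real roots of polynomials of this length *short*. We may assume that $0$ is short. The standard root bounds [13] give a polynomial $p_3$ such that, with $\eta_0=2^{-p_3(N)}$:

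- every positive short number lies in $(\eta_0,1/\eta_0)$;
- distinct short numbers differ by more than $\eta_0$.

**THEOREM 2.1.** *Property* (U) *is in* NP, *property* (E) *is in* $\Pi_2^p$, *and property* (C) *is in* PSPACE.

**PROOF.** Let $\Theta$ be the set of values of $\|x\|^2$ on $Z$, and let $\Theta_c$ be the projection of $D_c$ to the $t$-axis. By Lemma 2.2, $\Theta$ is the finite union of the sets $\Theta_c$. Thus (U) holds if and only if some $\Theta_c$ is unbounded. By (R3), the chart $c$ is a certificate that can be checked in polynomial time.

If (E) fails, then $(0,\infty)\setminus\Theta$ contains either a short number or an open interval whose endpoints are short or infinite. In the second case it contains a rational number of polynomial length. Hence (E) holds if and only if for every positive algebraic number $t$ with a code of a suitable polynomial length there is a chart $c$ with $t\in\Theta_c$. Here a code consists of an integer polynomial and the index of one of its real roots. The test $t\in\Theta_c$ takes polynomial time, by (R3) and comparison of algebraic numbers. So (E) is in $\Pi_2^p$.

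Each cell of $D_c$ is mapped by $w_c$ into a single component of $T$. By Lemma 2.2, the values of $\|x\|^2$ on a component of $T$ therefore form a finite union of projected cells. This union is an interval whose endpoints are short or infinite. If it contains $(\eta_0,1/\eta_0)$, it must equal $(0,\infty)$. In $R^{n+m+1}$, put

$$T'=T\cup\{\|x\|^2\le\eta_0\}\cup\{\|x\|^2\ge1/\eta_0\}.$$

We claim that (C) holds if and only if the origin is joined in $T'$ to one of the two points $(\pm e_1/\eta_0,0,0)$.

If (C) holds, then by Lemma 2.1 a component of $T$ meets both added sets. The first added set is convex, and every component of the second contains one of the two points. Conversely, a joining path has an open subarc in $T$ on which $\|x\|^2$ takes all values in $(\eta_0,1/\eta_0)$. On the component of $T$ containing this arc, $\|x\|^2$ takes all positive values, so (C) holds. The claim and (R4) finish the proof. ∎

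## 3. HARDNESS OF EXCLUDING AN EXCEPTIONAL FAMILY

We show that the exceptional pairs of an LCP can reproduce an exponentially large picture.

**DEFINITION 3.1.** *A* picture *consists of a positive integer $K$, written in binary, and a Boolean circuit that colors each* pixel $[i,i+1]\times[j,j+1]$, $0\le i,j<K$, *black or white. The union of the black pixels is denoted by $W$, and its closed $1/8$-neighborhood in the maximum norm by $W^+$. With coordinates $(\xi,\zeta)$ in the plane, a* crossing *is a path in $W$ from the line $\xi=0$ to the line $\xi=K$.*

A *linear circuit* starts from real inputs and rational constants. It uses addition, multiplication by fixed rational numbers, maximum and minimum. We write $t^+=\max\{t,0\}$ and $\langle t\rangle=\min\{t^+,1\}$.

**LEMMA 3.1.** *From a picture one can construct in polynomial time a linear circuit computing a function $\varphi:R^2\to[0,1]$ that equals $1$ on $W$ and $0$ outside $W^+$.*

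**PROOF.** Choose the least $\ell\geq1$ with $K\le2^\ell$, and extend the picture by white pixels to side $2^\ell$. Put $\xi_\ell=\xi$, and for $j=\ell-1,\dots,0$ define

$$\epsilon_j=\langle16(\xi_{j+1}-2^j)\rangle,\qquad \xi_j=\xi_{j+1}-2^j\epsilon_j.$$

Let $\chi(\xi)$ be the minimum of $\langle8\xi\rangle$, $\langle8(2^\ell-\xi)\rangle$ and the $\ell$ numbers $\langle16|\xi_{j+1}-2^j|-1\rangle$. Descending induction on $j$ gives two facts.

- If $\chi(\xi)>0$, then $0<\xi<2^\ell$ and the $\epsilon_j$ are exactly the binary digits of $\lfloor\xi\rfloor$.
- If $\xi\in(0,2^\ell)$ has distance at least $1/8$ from the integers, then $\chi(\xi)=1$.

Apply the same construction to $\zeta$. Feed both lists of digits into the Boolean circuit, with AND, OR and NOT replaced by $\min$, $\max$ and $t\mapsto1-t$, and with output $1$ meaning black. Let $\varphi_0$ be the minimum of this output, $\chi(\xi)$ and $\chi(\zeta)$. Then $\varphi_0=0$ outside $W$, and $\varphi_0=1$ on $[i+\frac18,i+\frac78]\times[j+\frac18,j+\frac78]$ for every black pixel. The maximum of the four functions $\varphi_0(\xi\pm\frac18,\zeta\pm\frac18)$ has the required properties. ∎

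We now construct the complementarity problem. For $r>0$ let

$$u(r)=\begin{cases}r,&r\le1,\\ 1,&1\le r\le2,\\ r/2,&r\ge2,\end{cases}\qquad\quad \rho(r)=\frac r{u(r)}\in[1,2].$$

Thus $\rho(r)$ is the point of $[1,2]$ nearest to $r$. With $u=u(r)$, define

$$g(r,s)=10\,u\,\varphi\big(K(r/u-1),\ K(4s/u-2)\big).\tag{3.1}$$

The function $g$ can be computed by a program of the form

$$y_1=r,\qquad y_2=s,\qquad y_j=\Big(\sum_{k<j}\beta_{jk}y_k-c_j\Big)^+\ \ (3\le j\le n),\qquad y_n=g(r,s),\tag{3.2}$$

where $c_3=1$ and all other $c_j$ are zero.

To see this, take $y_3=(y_1-1)^+$ and $y_4=(2y_3-y_1)^+=(r-2)^+$, so that $u=y_1-y_3+\frac12y_4$. In the linear circuit for $10\varphi(K(r-1),K(4s-2))$, replace every constant $\gamma$ by $\gamma u$, leaving the fixed multipliers unchanged. All gates are positively homogeneous, so the new circuit computes (3.1). Since $\max\{t,t'\}=t'+(t-t')^+$ and $\min\{t,t'\}=t-(t-t')^+$, each such gate needs one new variable $y_j$, and every intermediate value is a linear combination of the variables. A last step takes the positive part of the nonnegative output. The number $n$ and the binary lengths of the $\beta_{jk}$ are polynomial in the size of the picture's description.

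Choose an integer $\Gamma\ge2$ of polynomial length with $\sum_k|\beta_{jk}|\le\Gamma$ for all $j$, and set

$$G=\Gamma^n,\qquad L=2nG^2,\qquad \varepsilon=\frac1{32nLGK}.$$

Define $F(x)=Mx+q$ on $R^n_+$ by

$$\begin{aligned}
F_1(x)&=x_1-\varepsilon^{1-n}x_n,\\
F_2(x)&=x_2-\varepsilon x_1,\\
F_j(x)&=L\Big(x_j-\sum_{k<j}\varepsilon^{j-k}\beta_{jk}x_k+\varepsilon^{j-1}c_j\Big),\qquad3\le j\le n.
\end{aligned}\tag{3.3}$$

These data can be computed in polynomial time. The vector $q$ is nonnegative and has one nonzero entry. The diagonal entries of $M$ are at least $1$, and $M_{1n}$ is its only nonzero entry above the diagonal. Moreover,

$$\sum_{j>k}|M_{jk}|\le nL\Gamma\varepsilon\le\tfrac1{32}.\tag{3.4}$$

For $r,\mu>0$ put $\theta=L/(L+\mu)$, and consider the damped program

$$\tilde y_1=r,\qquad\tilde y_2=\frac r{1+\mu},\qquad\tilde y_j=\theta\Big(\sum_{k<j}\beta_{jk}\tilde y_k-c_j\Big)^+\quad(3\le j\le n).\tag{3.5}$$

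Define the continuous functions

$$x_j(r,\mu)=\varepsilon^{j-1}\tilde y_j,\qquad h(r,\mu)=(1+\mu)r-\tilde y_n,$$

$$\Psi(r,\mu)=\Big(K(\rho(r)-1),\ K\Big(\frac{4\rho(r)}{1+\mu}-2\Big)\Big).$$

**LEMMA 3.2.** *The exceptional pairs of the LCP* (3.3) *are exactly the pairs $(x(r,\mu),\mu)$ with $r,\mu>0$ and $h(r,\mu)=0$. For all $r,\mu>0$:*

(i) $r\le\|x(r,\mu)\|\le\big(1+\frac1{32K}\big)r$;

(ii) $h(r,\mu)>0$ *if $\mu\ge G$ or $\Psi(r,\mu)\notin W^+$;*

(iii) *if $\Psi(r,\mu)\in W$, then $\frac13\le\mu\le3$ and $h(r,\mu)<0$.*

**PROOF.** An exceptional pair satisfies

$$x\ge0,\qquad F(x)+\mu x\ge0,\qquad x^T(F(x)+\mu x)=0.$$

Given $x_1=r$ and $\mu$, the conditions for the indices $2,\dots,n$ determine $x_2,\dots,x_n$ successively, and they say precisely that (3.5) holds with $\tilde y_j=\varepsilon^{1-j}x_j$. If $r=0$ they give $x=0$, which is excluded. If $r>0$, the condition for the index $1$ is $h(r,\mu)=0$.

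Since $c_j\ge0$, induction gives $0\le\tilde y_j\le\Gamma^jr$. Hence $\|x(r,\mu)\|\le(1+n\varepsilon G)r$, which proves (i). It also follows that $h>0$ when $\mu\ge G$.

Let $y_j$ be given by (3.2) with $s=r/(1+\mu)$. Then $0\le y_j\le\Gamma^jr$ as well, and

$$|\tilde y_j-y_j|\le(1-\theta)\Gamma^jr+\Gamma\max_{k<j}|\tilde y_k-y_k|.$$

By induction, $|\tilde y_j-y_j|\le j(1-\theta)\Gamma^jr$. For $\mu\le G$ we have $1-\theta\le G/L$, and therefore

$$\big|\tilde y_n-10\,u(r)\,\varphi(\Psi(r,\mu))\big|\le r/2.\tag{3.6}$$

If $\Psi(r,\mu)\notin W^+$, this gives $\tilde y_n\le r/2$, which completes (ii).

If $\Psi(r,\mu)\in W$, then $2\le4\rho(r)/(1+\mu)\le3$, so $\frac13\le\mu\le3\le G$. Since $u(r)\ge r/2$, (3.6) gives $h(r,\mu)\le4r-5r+r/2<0$. ∎

**PROPOSITION 3.1.** *The LCP* (3.3) *has the following properties.*

(a) *It satisfies* (C) *if and only if the picture has a crossing.*

(b) *If some column of the picture is entirely white, it does not satisfy* (E).

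(c) *If the last column is entirely white, it does not satisfy* (U).

**PROOF.** (a) Suppose that there is a crossing. The formulas

$$r=1+\xi/K,\qquad 1+\mu=\frac{4r}{2+\zeta/K}$$

lift it through $\Psi$ to a path from $r=1$ to $r=2$. For fixed $\mu$, the map $\Psi$ is constant on $r\le1$ and on $r\ge2$. So for each $k\ge2$ we can extend the lifted path, keeping $\mu$ constant on the added pieces, to a path $(r(t),\mu(t))$, $0\le t\le1$. It runs from $r=1/k$ to $r=k$, and $\Psi$ maps it into $W$. Put

$$\hat h(\tau,t)=h\big(r(t),(1-\tau)\mu(t)+\tau G\big),\qquad0\le\tau\le1.$$

Lemma 3.2 gives $\hat h(0,t)<0<\hat h(1,t)$. The fixed points of $\tau\mapsto\langle\tau-\hat h(\tau,t)\rangle$ are therefore exactly the zeros of $\hat h(\cdot,t)$. By (R2), the zero set of $h$ in $(0,\infty)^2$ has a connected subset containing points with $r=1/k$ and with $r=k$. Lemma 3.2(i) now gives (2.3).

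Conversely, suppose that (C) holds. By Lemma 3.2, $\Psi$ maps a connected set of zeros of $h$ onto a connected subset of $W^+$ that meets both $\xi=0$ and $\xi=K$. Distinct components of $W$ are at distance at least $1$, so their closed $1/8$-neighborhoods are disjoint. The subset thus lies in the neighborhood of one component of $W$. That component contains a pixel in the first column and a pixel in the last, so it contains a crossing.

(b) Let column $i$ be white, and put $\alpha=1+(i+\frac12)/K$. If an exceptional pair had $\|x\|=\alpha$, Lemma 3.2(i) would give $\alpha-\frac1{16K}\le r\le\alpha$. The first coordinate of $\Psi(r,\mu)$ would then lie in $[i+\frac7{16},i+\frac12]$. Hence $\Psi(r,\mu)\notin W^+$, contrary to $h(r,\mu)=0$.

(c) For $r\ge2$ the first coordinate of $\Psi(r,\mu)$ is $K$, so $\Psi(r,\mu)\notin W^+$. All exceptional pairs therefore have $r<2$, and Lemma 3.2(i) bounds their norms. ∎

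We can now prove the main result. Let $\mathcal L$ be the class of problems LCP$(M,q)$ such that:

- $q\ge0$, and $q$ has one nonzero entry;
- replacing $M_{1n}$ by zero gives a lower triangular matrix with positive diagonal that is strictly diagonally dominant by rows and by columns.

The modified matrix is positive definite, in the sense that its symmetric part is. Every problem in $\mathcal L$ has the solution $x=0$. By (3.4), the problem (3.3) belongs to $\mathcal L$.

**THEOREM 3.1.** *For affine variational inequalities with rational data on polyhedra containing the origin,* (U) *is* NP*-complete,* (E) *is $\Pi_2^p$-complete, and* (C) *is* PSPACE*-complete. The same holds on the class $\mathcal L$. Moreover, on $\mathcal L$, every property that follows from* (C) *and implies* (E) *is $\Pi_2^p$-hard.*

**PROOF.** Theorem 2.1 gives the upper bounds. For hardness we reduce from the three standard complete problems on Boolean formulas $\Phi$; see [19]. We identify binary strings with integers and apply Proposition 3.1.

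*Satisfiability.* Given $\Phi(z)$ with $z\in\{0,1\}^k$, take $K=2^k$, and color the pixel $(i,j)$ black when $\Phi(j)$ is true. If $\Phi$ is satisfiable, there is a black row, so (C) and hence (U) hold. Otherwise the picture is white, and (U) fails.

*Two quantifier blocks.* Given $\forall y\,\exists z\ \Phi(y,z)$ with $y,z\in\{0,1\}^k$, take $K=2^{k+1}$. Color all odd columns black. Color the pixel $(2y,j)$ black exactly when $j<2^k$ and $\Phi(y,j)$ is true. If the sentence is true, every even column has a black pixel, and the odd columns join these into a crossing. Then (C) holds. If the sentence is false, some column is white, and (E) fails. This proves the $\Pi_2^p$-hardness of (E), and also the last assertion.

*Unrestricted alternation.* To a sentence

$$\forall y_1\exists z_1\cdots\forall y_k\exists z_k\ \Phi,$$

in which each variable is one bit, we assign a picture of side $5^k$. For $k=0$ it is a single pixel, black if and only if $\Phi$ is true. For $k>0$ it is a $5\times5$ array of blocks of side $5^{k-1}$, with rows and columns numbered $0,\dots,4$.

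- Block columns $0$, $2$ and $4$ are entirely black.
- For $y,z\in\{0,1\}$, the block in column $2y+1$ and row $2z+1$ is the picture of the sentence obtained by setting $y_1=y$ and $z_1=z$.
- The remaining blocks are white.

The color of a pixel is computed in polynomial time from the base-five digits of its coordinates, so a Boolean circuit for the picture can be constructed in polynomial time.

Suppose that for each $y$ one of the two smaller pictures in block column $2y+1$ has a crossing. The black block columns join these into a crossing of the whole picture. Conversely, a crossing of the whole picture contains, for each $y$, a subpath that traverses block column $2y+1$ and lies strictly between its two sides except at its endpoints. The two smaller pictures in this column are separated by a white block, so the subpath is a crossing of one of them.

By induction, the picture has a crossing if and only if the sentence is true. Hence (C) is PSPACE-hard. ∎

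**COROLLARY 3.1.** *Unless* NP = coNP, *the absence of an exceptional family for affine problems is neither in* NP *nor in* coNP. *In particular, it is then not reducible in polynomial time to the solvability, or to the unsolvability, of an affine variational inequality.*

**PROOF.** The condition is complete for $\Sigma_2^p$, the class of complements of $\Pi_2^p$ languages. This class contains both NP and coNP. Solvability is in NP, since one can guess the active constraints and solve a linear program. ∎

**COROLLARY 3.2.** *Properties* (U), (E) *and* (C) *are polynomially decidable when $M+M^T$ has no negative eigenvalue. They are complete for* NP, $\Pi_2^p$ *and* PSPACE, *respectively, when at most one negative eigenvalue is allowed.*

**PROOF.** The first statement is in Proposition 2.1. For a problem in $\mathcal L$, deleting the first row and column of $M+M^T$ leaves a positive definite matrix. Apply eigenvalue interlacing and Theorem 3.1. ∎

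Our instances have $q\ge0$ and $b=0$, and Corollary 3.2 of [2], as printed, would exclude exceptional families for them. That statement needs a hypothesis on $M$, such as copositivity in the case of the orthant. The example $M=-I$, $q=0$ already shows this.

Finally, we move the offending entry from the mapping into the constraints. If $M$ has positive diagonal and is strictly diagonally dominant by rows, then $Mx+q$ is a uniform diagonal dominance function, and hence also a uniform P-function [2, Section 3]. Proposition 3.3 of [2] excludes an exceptional family for such mappings when $A$ is diagonal.

**THEOREM 3.2.** *Properties* (U), (E) *and* (C) *remain complete for* NP, $\Pi_2^p$ *and* PSPACE, *respectively, under the following restrictions. The matrix of $F$ has positive diagonal and is strictly diagonally dominant by rows, $b=0$, and $A$ is an orthogonal matrix that agrees with $-I$ outside one $2\times2$ diagonal block.*

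**PROOF.** Start from (3.3). Introduce a variable $x_0\ge0$, and order the variables as $(x_1,x_0,x_2,\dots,x_n)$. For $\kappa>0$ define

$$\hat F_1=F_1-15\kappa x_0,\qquad\hat F_0=\kappa(4x_1+23x_0),\qquad\hat F_j=F_j\quad(j\ge2).$$

If $x_0>0$, then $\hat F_0+\mu x_0>0$, which violates complementarity. If $x_0=0$, then $\hat F_0\ge0$ automatically. So the exceptional pairs of the new LCP are those of (3.3), with a zero coordinate inserted.

Let

$$Q_0=\frac15\begin{pmatrix}4&3\\3&-4\end{pmatrix},\qquad Q=\operatorname{diag}(Q_0,I).$$

The matrix $Q$ is symmetric and orthogonal. The problem with feasible set $\{x:-Qx\le0\}$ and mapping $Q\hat F(Qx)$ has the same exceptional pairs up to this isometry. Thus (U), (E) and (C) are preserved.

The part of the new matrix that depends on $\kappa$ is confined to its leading $2\times2$ block, where it equals

$$\kappa\,Q_0\begin{pmatrix}0&-15\\4&23\end{pmatrix}Q_0=\kappa\begin{pmatrix}3&0\\-19&20\end{pmatrix}.$$

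For a sufficiently large integer $\kappa$ of polynomial length, the first two rows therefore have positive diagonal entries and are strictly diagonally dominant. In every other row, the diagonal entry is unchanged and $M_{j1}$ is replaced by the pair $(\frac45M_{j1},\frac35M_{j1})$. By (3.4), these rows remain strictly diagonally dominant. The result follows from Theorem 3.1. ∎

The feasible sets in Theorem 3.2 are unbounded and have interior points, as assumed in [2]. So the conjecture stated after Corollary 3.6 of [2] fails, and deciding whether its conclusion holds for a given affine instance is $\Sigma_2^p$-complete.

## 4. CONCLUSION

The three versions of exceptional family give existence criteria of very different complexity. For affine problems with rational data on polyhedra containing the origin, they are complete for NP, $\Pi_2^p$ and PSPACE, although they coincide and are polynomially decidable in the monotone case. Requiring a member on every sphere makes the criterion of Smith and Zhao apply to more problems than the unbounded version does. The price is that, unless NP = coNP, no condition with short, efficiently checkable certificates can be equivalent to it.

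Our reductions use nonsymmetric matrices, and numbers of polynomial length but exponential size. We do not know whether (E) remains $\Pi_2^p$-hard for symmetric matrices, that is, for quadratic programs, or for integer data of polynomially bounded size.

## REFERENCES

1. T. E. Smith, A solution condition for complementarity problems, with an application to spatial price equilibrium, *Appl. Math. Comput.* 15:61–69 (1984).
2. Y.-B. Zhao, Exceptional families and finite-dimensional variational inequalities over polyhedral convex sets, *Appl. Math. Comput.* 87:111–126 (1997).
3. G. Isac, V. Bulavski and V. Kalashnikov, Exceptional families, topological degree and complementarity problems, *J. Global Optim.* 10:207–225 (1997).
4. Y.-B. Zhao, J.-Y. Han and H.-D. Qi, Exceptional families and existence theorems for variational inequality problems, *J. Optim. Theory Appl.* 101:475–495 (1999).
5. B. C. Eaves, On the basic theorem of complementarity, *Math. Programming* 1:68–75 (1971).
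6. S. J. Chung, NP-completeness of the linear complementarity problem, *J. Optim. Theory Appl.* 60:393–399 (1989).
7. G. E. Coxson, The P-matrix problem is co-NP-complete, *Math. Programming* 64:173–178 (1994).
8. P. Tseng, Co-NP-completeness of some matrix classification problems, *Math. Programming* 88:183–192 (2000).
9. P. W. Goldberg, C. H. Papadimitriou and R. Savani, The complexity of the homotopy method, equilibrium selection, and Lemke-Howson solutions, *ACM Trans. Econ. Comput.* 1(2), Article 9 (2013).
10. X. Chen, X. Deng and S.-H. Teng, Settling the complexity of computing two-player Nash equilibria, *J. ACM* 56(3), Article 14 (2009).
11. R. Mehta, Constant rank two-player games are PPAD-hard, *SIAM J. Comput.* 47:1858–1887 (2018).
12. E. Allender, D. A. M. Barrington, T. Chakraborty, S. Datta and S. Roy, Planar and grid graph reachability problems, *Theory Comput. Syst.* 45:675–723 (2009).
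13. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.
14. F. E. Browder, On continuity of fixed points under deformations of continuous mappings, *Summa Brasil. Math.* 4:183–191 (1960).
15. G. E. Collins, Quantifier elimination for real closed fields by cylindrical algebraic decomposition, *Lecture Notes in Comput. Sci.* 33:134–183 (1975).
16. J. Canny, Some algebraic and geometric computations in PSPACE, *Proc. 20th ACM Symposium on Theory of Computing*, 460–467 (1988).
17. J. Canny, Computing roadmaps of general semi-algebraic sets, *Comput. J.* 36:504–514 (1993).
18. R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.
19. C. H. Papadimitriou, *Computational Complexity*, Addison-Wesley, Reading, MA, 1994.
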